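# Adaptive estimation on all classes defined by moduli of smoothness, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function of $d$ variables is observed in Gaussian white noise. Adaptive estimators are usually built for a scale of classes indexed by a few parameters. We show that no scale needs to be specified. Call a *smoothness class* any set defined by upper bounds on rearrangement-invariant norms of the differences $\Delta_h^jf$, $j\le k$, with arbitrary dependence on the step $h$. We construct one estimator that is minimax on every such class and for every rearrangement-invariant loss, up to a power of a logarithm (depending on $k$) and a remainder due to finite resolution. The losses include all $L_p$ norms, and sums of a fixed number of classes are also covered. The remainder is negligible when the class has some positive Hölder regularity in the norm of the loss. The proof gives a formula for the minimax risk of every such class, with the same accuracy.

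## 1 Introduction

### 1.1 Statistical model

On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ we observe
$$X(dx)=f(x)\,dx+\varepsilon W(dx),$$
where $f\in L_2(\mathbb T^d)$ is unknown, $W$ is a standard Gaussian white noise and $\varepsilon>0$ is known.

The loss is a rearrangement-invariant function norm $\|\cdot\|$ with $\|1\|=1$, for example an $L_p$, Lorentz or Orlicz norm [1]. We write $|E|$ for Lebesgue measure and set $\Phi(\mu)=\|1_E\|$ when $|E|=\mu$. The minimax risk of a set $F$ is
$$\mathcal R(F)=\inf_{\tilde f}\sup_{f\in F}\mathbf E_f\|\tilde f-f\|.$$

### 1.2 Our goal

Klutchnikoff [9] asks on which sets a prescribed accuracy can be guaranteed by a single procedure. He considers the union of the anisotropic Hölder balls with a given effective smoothness $\gamma$. Each ball has pointwise rate $\varepsilon^{2\gamma/(2\gamma+1)}$, and he proves that passing to the union costs only a power of $\ln\ln(1/\varepsilon)$.

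We ask the same question without fixing the family of classes. Can one estimator do almost as well as if *every* smoothness property of the signal were known?

Positive answers are known for particular scales:

- Besov and Triebel classes [3, 12];
- anisotropic Nikol'skii classes [8, 11];
- single-index and additive multi-index models, and rotated anisotropic kernels [4, 5]; see also [16].

In each case the procedure uses a basis or a parametric family of kernels suited to the scale. Adaptive filtering [7] leaves the filter free, but it competes with a single linear filter whose variance is comparable to that of the average over its supporting cube.

To state the question precisely, put
$$\|v\|_{(\mu)}=\sup_{|E|=\mu}\frac1\mu\int_E|v|=\sup\Big\{\int\phi v:\ \|\phi\|_1\le1,\ \|\phi\|_\infty\le1/\mu\Big\},\qquad0<\mu\le1.$$
Write $v\prec w$ if $\|v\|_{(\mu)}\le\|w\|_{(\mu)}$ for all $\mu$. This is equivalent to $\|v\|\le\|w\|$ for all rearrangement-invariant norms [1, Chapter 2]. Let $\Delta_hf=f(\cdot+h)-f$, with powers $\Delta_h^j$ and $\Delta_h^0f=f$.

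**Definition.** A nonempty set $F\subset L_2(\mathbb T^d)$ is a *smoothness class of order $k$* if, whenever $f\in F$ and
$$\Delta_h^jg\prec\Delta_h^jf\qquad\text{for all }h\in\mathbb T^d\text{ and }0\le j\le k,\tag{1}$$
the function $g$ also belongs to $F$.

**Remark 1.** With their usual definitions by differences, the following are smoothness classes:

- Hölder, Nikol'skii, Besov and bounded variation balls;
- their anisotropic versions, along any directions, with a different norm and modulus in each direction;
- classes of functions that depend on few variables or have additional periods.

Arbitrary unions and intersections of classes of order $k$ are again classes of order $k$. In particular, the periodic analogue of the union in [9] is one. Sums of smoothness classes include additive models. General conditions on mixed differences $\Delta_h\Delta_{h'}f$ are not covered.

### 1.3 Result

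Fix an integer $m\ge1$, the resolution, and an integer $s\ge1$. Let $\kappa$ be the product of $d$ Fejér kernels of degree $m$, and put
$$\ell=d\ln(16dm),\qquad B_m(F)=\sup_{f\in F}\|f-\kappa*f\|+\frac\varepsilon m.$$

Formula (5) below attaches a number $\eta(f)$ to each signal. For each amplitude $\tau$, it considers all kernels whose stochastic error is at most $\tau$, and measures how much bias above $\tau$ the best of them leaves.

**Theorem 1.** *The estimator $\hat f$ of Section 2 depends only on $(\varepsilon,d,m,s)$. Let $k\ge1$ and let $F=F_1+\dots+F_s$, where each $F_r$ is a smoothness class of order $k$. Put $\eta(F)=\max_r\sup_{f\in F_r}\eta(f)$. Then, for every rearrangement-invariant loss,*
$$\sup_{f\in F}\mathbf E_f\|\hat f-f\|\le C\big(\ell\,\eta(F)+B_m(F)\big),\tag{U.B.}$$
$$\mathcal R(F)\ge C^{-1}\ell^{-k-1}\,\eta(F),\tag{L.B.}$$
*where $C$ depends only on $k$ and $s$. Consequently,*
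$$\sup_{f\in F}\mathbf E_f\|\hat f-f\|\le C\big(\ell^{k+2}\,\mathcal R(F)+B_m(F)\big).$$

*For the $L_p$ loss, $1\le p\le\infty$, the factor $\ell$ in (U.B.) can be replaced by $\ell^{1/p}$. For $p=\infty$, the factor $\ell^{-k-1}$ in (L.B.) can be replaced by $\ell^{-1}$, and this lower bound holds even for the minimax risk at one fixed point.*

The resolution can be chosen once and for all.

**Corollary 1.** *Fix $d$ and $s$, and take $m=\lceil\varepsilon^{-\ln\ln(1/\varepsilon)}\rceil$. Let $1\le p\le\infty$, and let $F\ne\{0\}$ be a fixed class as in Theorem 1. Suppose that $\sup_{f\in F}\|\Delta_hf\|_p\le L|h|^a$ for some $a,L>0$ and all $h$. Then, as $\varepsilon\to0$,*
$$\sup_{f\in F}\mathbf E_f\|\hat f-f\|_p\le\Big(\ln\frac1\varepsilon\Big)^{k+1+1/p+o(1)}\inf_{\tilde f}\sup_{f\in F}\mathbf E_f\|\tilde f-f\|_p.$$
*For $p=\infty$ the exponent can be taken to be $1+o(1)$.*

*Proof.* We may assume $a<1$. Then $\int|h|^a\kappa(h)\,dh=O(m^{-a})$, so $B_m(F)=o(\varepsilon)$. Take $f_0\in F\setminus\{0\}$. For small $\varepsilon$, the two functions $\pm\varepsilon f_0/(2\|f_0\|_2)$ belong to $F$, and the two-point bound gives $\liminf\mathcal R(F)/\varepsilon>0$. Finally, $\ell=(\ln(1/\varepsilon))^{1+o(1)}$. ∎

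**Remark 2.** The theorem answers the question of Section 1.2 in two ways.

First, take the union of *all* classes of order $k$ with $\mathcal R(F)\le\delta$ and $B_m(F)\le\delta$. Its minimax risk is at most $C\ell^{k+2}\delta$.

Second, the theorem applies to the smallest class containing the true signal $f$, namely the set of all $g$ satisfying (1). Thus being told this class improves the guaranteed risk by at most $C\ell^{k+2}$, apart from the resolution term.

**Remark 3.** Selecting one kernel estimator cannot give such a result, even if $f$ is known when the kernel is chosen. For the indicator of $[0,1/2]$ in dimension one, every convolution estimator has root mean square $L_2$ error of order at least $\varepsilon^{1/2}$. The minimax rate under bounded variation is $\varepsilon^{2/3}$.

**Remark 4.** Convexity and translation invariance cannot replace (1). Let $g$ be a trigonometric polynomial of degree $m=\lceil\varepsilon^{-2}\rceil$ with $\|g\|_2\le1$, and let $F_g$ be the absolutely convex hull of its translates. Least squares on $F_g$ has squared $L_2$ risk at most $4\varepsilon\mathbf E\|g*W\|_\infty\le C\varepsilon\sqrt\ell$. But the union of the $F_g$ is a unit ball of dimension at least $\varepsilon^{-2}$, whose minimax risk is bounded away from zero. So every estimator loses a power of $\varepsilon$ on some $F_g$.

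**Remark 5.** A logarithmic loss is unavoidable for pointwise risk, already for two Hölder balls [10]. We do not claim that our exponents are optimal. On the particular scales of [9, 11], the logarithmic factors obtained there are smaller.

## 2 Procedure

### 2.1 Collection of kernels

Let $\Gamma=\{-m,\dots,m\}^d$ and $n=\#\Gamma\le e^\ell$. Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies in $\Gamma$. Bernstein's inequality gives
$$|v(x)-v(y)|\le2\pi dm\,|x-y|_\infty\|v\|_\infty,\qquad v\in\mathcal T.\tag{2}$$

The function $\kappa$ is a probability density belonging to $\mathcal T$. We use the data only through
$$Y=\kappa*X=\bar f+\varepsilon\xi,\qquad\bar f=\kappa*f,\qquad\xi=\kappa*W.$$

A *kernel* is any finite signed measure $K$ on $\mathbb T^d$. We write $|K|_1$ for its total variation and
$$|K|_2=\Big(\sum_{\omega\in\Gamma}|\widehat K(\omega)|^2\Big)^{1/2}.$$
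Products and powers of kernels are convolutions, and $\delta_0$ is the unit mass at $0$. We have $|KL|_2\le|K|_1|L|_2$.

After three convolutions, the stochastic errors of all kernels can be controlled at once.

**Lemma 1.** *Let*
$$Z=\sup\big\{\|K^3*\xi\|_\infty/|K|_2:\ |K|_1\le1,\ |K|_2>0\big\}.$$
*There is an absolute constant $C_0\ge1$ such that $\mathbf EZ^2\le C_0^2\ell^2$ and $\mathbf P(Z>C_0\ell)\le e^{-8\ell}$.*

The proof is in Appendix A. We set
$$M=3^s-1,\qquad\lambda=C_0M^2\ell,\qquad A=10M^5.$$

### 2.2 Notations

The excess of a function $v$ above the level $\tau\ge0$ is
$$D_\tau(v)=\int(|v|-\tau)_+=\min\{\|v-w\|_1:\ \|w\|_\infty\le\tau\}.$$
The second expression shows that
$$D_{\tau+\tau'}(v+v')\le D_\tau(v)+D_{\tau'}(v'),\qquad D_{q\tau}(K*v)\le qD_\tau(v)\quad\text{if }|K|_1\le q.\tag{3}$$

We use the following standard facts about rearrangements (see [1]):

- $v\prec w$ if and only if $D_\tau(v)\le D_\tau(w)$ for all $\tau>0$;
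- $K*v\prec v$ when $|K|_1\le1$;
- $\Phi$ is nondecreasing, and $\Phi(\theta\mu)\ge\theta\Phi(\mu)$ for $0\le\theta\le1$.

For $g\in\mathcal T$, $\tau>0$ and $q\in\{2,M\}$, define
$$e_q(g,\tau)=\min\big\{D_\tau(g-K*g):\ |K|_1\le q,\ \lambda\varepsilon|K|_2\le\tau\big\}.\tag{4}$$
The minimum is attained, because the vectors $(\widehat K(\omega))_{\omega\in\Gamma}$ of admissible kernels form a compact set. The function $e_q$ is continuous in $g$ and nonincreasing in $\tau$.

The quantity appearing in Theorem 1 is
$$\eta(f)=\sup_{\tau>0}\tau\,\Phi\big(\mu(f,\tau)\big),\qquad\mu(f,\tau)=\min\Big\{1,\frac{e_2(\bar f,\tau)}\tau\Big\}.\tag{5}$$

From now on, $C$ denotes constants depending at most on $k$ and $s$.

### 2.3 Definition of our procedure

Consider the confidence set
$$\mathcal C=\big\{g\in\mathcal T:\ \|K^3*(Y-g)\|_\infty\le\lambda\varepsilon|K|_2\ \text{ for every kernel with }|K|_1\le M\big\}.$$
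It is the translate by $Y$ of a fixed compact set containing $0$.

Put $\tau_i=2^{-i}\lambda\varepsilon\sqrt n$, and let $I$ be the first index with $\tau_I\le\varepsilon/m$. Then $I\le C\ell$.

**Step 1.** For $0\le i\le I$, choose measurably
$$g_i\in\operatorname*{argmin}_{g\in\mathcal C}\ e_M(g,\tau_i).$$

**Step 2.** Put $\hat f_0=g_0$. For $i\ge1$, let $\hat f_i(x)$ be the point nearest to $g_i(x)$ in the interval
$$\big[\hat f_{i-1}(x)-6A\tau_i,\ \hat f_{i-1}(x)+6A\tau_i\big].$$
The estimator is $\hat f=\hat f_I$.

**Remark 6.** Several ingredients come from earlier work.

- Minimizing a roughness functional over a multiscale confidence set goes back to Nemirovski; see [14, 6]. There the functional is the norm of a prescribed space.
- Convolving a filter with itself is a device of adaptive filtering [7, 14].
- Step 2 is a form of Lepski's pointwise method [12].

Step 1 is a nonconvex problem, and we make no claim about computational cost.

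## 3 Proof of (U.B.)

### 3.1 Method

We show that $g_i$ is within $2A\tau_i$ of $\bar f$ outside a set of measure at most $e_M(\bar f,\tau_i)/\tau_i$. Step 2 then produces one function with a similar property at all levels. This bounds the distribution function of the error, and hence all the losses at once.

### 3.2 Comparison of two candidates

The next lemma uses the commutativity of convolution, as in [4, 5].

**Lemma 2.** *For $g,g'\in\mathcal C$ and $\tau>0$,*
$$D_{A\tau}(g-g')\le4M^5\big(e_M(g,\tau)+e_M(g',\tau)\big).$$

*Proof.* Let $K$ and $L$ attain (4) for $g$ and $g'$ respectively, and put $v=g-g'$. Then
$$v=\big[K^3*v+(\delta_0-K^3)L^3*v\big]+Q*(g-K*g)-Q'*(g'-L*g'),$$
where
$$Q=(\delta_0-L^3)(\delta_0+K+K^2),\qquad Q'=(\delta_0-K^3)(\delta_0+L+L^2).$$

Since $g,g'\in\mathcal C$, both $\|K^3*v\|_\infty$ and $\|L^3*v\|_\infty$ are at most $2\tau$. As $M\ge2$, the bracket is bounded by $5M^3\tau$, and $|Q|_1,|Q'|_1\le4M^5$. The claim follows from (3), because $5M^3+8M^5\le A$. ∎

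### 3.3 Proof

Let $f=f_1+\dots+f_s$ with $f_r\in F_r$. Since $\|\hat f-f\|\le\|\hat f-\bar f\|+\|f-\bar f\|$, it suffices to bound $\mathbf E_f\|\hat f-\bar f\|$.

**A) The event $Z\le C_0\ell$.**

On this event $\bar f\in\mathcal C$, so $e_M(g_i,\tau_i)\le e_M(\bar f,\tau_i)$. Lemma 2 gives $D_{A\tau_i}(g_i-\bar f)\le A\,e_M(\bar f,\tau_i)$. Therefore the set $G_i=\{|g_i-\bar f|>2A\tau_i\}$ satisfies
$$|G_i|\le e_M(\bar f,\tau_i)/\tau_i.$$

Let $x\notin G_0\cup\dots\cup G_i$. For $1\le l\le i$ we have $|g_l(x)-g_{l-1}(x)|\le6A\tau_l$, so by induction $\hat f_i(x)=g_i(x)$. Moreover $|\hat f-\hat f_i|\le6A\tau_i$ everywhere. Hence the set $E_i=\{|\hat f-\bar f|>8A\tau_i\}$ is contained in $G_0\cup\dots\cup G_i$, and
$$|E_i|\le\sum_{l\le i}\frac{e_M(\bar f,\tau_l)}{\tau_l}\le\frac{2e_M(\bar f,\tau_i)}{\tau_i}.\tag{6}$$
In particular $|E_0|=0$, because $K=\delta_0$ is admissible at level $\tau_0$.

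We now pass to the summands. Let $K_r$ attain $e_2(\bar f_r,\tau)$, and put
$$K=\delta_0-\prod_r(\delta_0-K_r)=\sum_rK_r\prod_{l<r}(\delta_0-K_l).$$
Then $|K|_1\le M$ and $\lambda\varepsilon|K|_2\le3^s\tau$. Also
$$\bar f-K*\bar f=\sum_r\Big(\prod_{l\ne r}(\delta_0-K_l)\Big)*(\bar f_r-K_r*\bar f_r).$$
With $a=s3^s$, (3) yields
$$\frac{e_M(\bar f,a\tau)}{a\tau}\le\max_r\frac{e_2(\bar f_r,\tau)}\tau.$$
Together with (6), this gives $|E_i|\le2\max_r\mu(f_r,\tau_i/a)$, and so
$$\tau_i\,\Phi(|E_i|)\le2a\,\eta(F).$$

Almost everywhere,
$$|\hat f-\bar f|\le8A\tau_I+16A\sum_{i=1}^I\tau_i1_{E_i\setminus E_{i-1}}.$$
The triangle inequality gives
$$\|\hat f-\bar f\|\le C\big(\varepsilon/m+I\eta(F)\big).$$
The sets in the sum are disjoint, so for the $L_p$ norm $I$ can be replaced by $I^{1/p}$.

**B) The event $Z>C_0\ell$.**

Taking $K=\delta_0$ in the definitions of $\mathcal C$ and $Z$ gives $\|g_0-Y\|_\infty\le\tau_0$ and $\|\xi\|_\infty\le\sqrt n\,Z$. Also $\|\hat f-g_0\|_\infty\le6A\tau_0$. On this event, therefore,
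$$\|\hat f-\bar f\|\le\|\hat f-\bar f\|_\infty\le C\varepsilon\sqrt n\,Z.$$
By Lemma 1 and the Cauchy–Schwarz inequality, the contribution to the risk is at most $C\varepsilon\sqrt n\,\ell e^{-4\ell}\le C\varepsilon/m$.

Since $I\le C\ell$, this proves (U.B.) and its $L_p$ version. ∎

## 4 Proof of (L.B.)

### 4.1 Method

The class has no formula, so the test functions must be extracted from one of its members. If no kernel approximates $f$ well, duality produces a signed average of translates of $f$ with a narrow peak. This duality between linear estimators and difficult signals is in the spirit of [2]. We cut out the peak with a smooth function, scatter copies of it at random, and apply Assouad's argument.

Every $F_r$ contains $0$, so $F_r\subset F$. Fix $f\in F_r$ and $\tau>0$ with $\mu:=\mu(f,\tau)>0$. It suffices to prove
$$\mathcal R(F_r)\ge C^{-1}\ell^{-k-1}\tau\,\Phi(\mu).\tag{7}$$

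### 4.2 Test functions

**Lemma 3.** *There is $u\in\mathcal T$ with $H:=\|u\|_\infty\ge\tau$ such that*
$$\Delta_h^ju\prec\Delta_h^jf,\qquad\|\Delta_h^ju\|_\infty\le\|\Delta_h^jf\|_{(\mu)}\qquad(h\in\mathbb T^d,\ j\ge0),\tag{8}$$
*and*
$$\big|\{|u|>H/2\}\big|\le4(\lambda\varepsilon/\tau)^2.\tag{9}$$

*Proof.* Put $\rho=\tau/(\lambda\varepsilon)$ and
$$\mathcal K=\{K\in L_2:\ \|K\|_1\le2,\ \|K\|_2\le\rho\}.$$
Every $K\in\mathcal K$ is admissible in (4) with $q=2$. So $v=\bar f-K*\bar f$ satisfies $D_\tau(v)\ge\mu\tau$.

This implies $\|v\|_{(\mu)}\ge\tau$. The implication is clear if $|\{|v|>\tau\}|\ge\mu$. Otherwise, $\mu\|v\|_{(\mu)}\ge\int_{|v|>\tau}|v|\ge\mu\tau$.

The sets $\mathcal K$ and $\{\phi:\|\phi\|_1\le1,\ \|\phi\|_\infty\le1/\mu\}$ are convex and weakly compact in $L_2$. The expression $\int\phi\,(\bar f-K*\bar f)$ is affine and weakly continuous in each variable. By the minimax theorem, a single $\phi$ makes it at least $\tau$ for all $K\in\mathcal K$.

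Set $u(x)=\int\phi(y)\bar f(x+y)\,dy$. Then
$$u(0)-\int K(z)u(-z)\,dz\ge\tau\qquad\text{for all }K\in\mathcal K.\tag{10}$$
Taking $K=0$ gives $H\ge\tau$. The two bounds on $\phi$, together with $\Delta_h^j\bar f\prec\Delta_h^jf$, give (8).

Let $P=\{|u|>H/2\}$ and suppose $|P|>4/\rho^2$. Then the function defined by $K(-z)=2|P|^{-1}1_P(z)\operatorname{sign}u(z)$ belongs to $\mathcal K$. For this kernel the integral in (10) is at least $H\ge u(0)$, a contradiction. ∎

Cutting the peak must not destroy smoothness. The next lemma ensures this. It is a finite-difference inequality of Gagliardo–Nirenberg–Moser type; see [13] for related inequalities for derivatives. Its proof is in Appendix B.

**Lemma 4.** *Let $j\ge1$, and let $\psi\in C^j(\mathbb R)$ satisfy $|\psi^{(r)}|\le S$ for $1\le r\le j$. For every continuous $v$ with $\|v\|_\infty\le1$ and every $h$,*
$$\Delta_h^j(\psi\circ v)\prec C_jS\,\Delta_h^jv,$$
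*where $C_j$ depends only on $j$.*

Let $1/2\le\theta<\theta+\gamma\le1$. Choose a smooth even function $\psi:\mathbb R\to[0,1]$ that vanishes on $[0,\theta]$, equals $1$ on $[\theta+\gamma,\infty)$, and satisfies $|\psi^{(r)}|\le C\gamma^{-r}$ for $r\le k$. We call $b=\psi(u/H)$ the *bump with parameters $(\theta,\gamma)$*. Lemmas 3 and 4 give
$$\|b\|_2\le\frac{2\lambda\varepsilon}\tau,\qquad\Delta_h^jb\prec\frac C{\gamma^k\tau}\,\Delta_h^ju\quad(0\le j\le k).\tag{11}$$
For $j=0$ we used $b\le2|u|/H$.

### 4.3 Proof

We use the following fact twice. If $\|g-g'\|_2\le\varepsilon$, the total variation distance between $\mathbf P_g$ and $\mathbf P_{g'}$ is at most $1/2$. If in addition $g(x)=\alpha=-g'(x)$, then every estimator satisfies
$$\tfrac12\mathbf E_g|\tilde f(x)-g(x)|+\tfrac12\mathbf E_{g'}|\tilde f(x)-g'(x)|\ge\alpha/2.\tag{12}$$

**A) Pointwise and uniform loss.**

Take the bump with parameters $(1/2,1/2)$, and translate it so that $b(t)=1$ at the given point $t$. Put $\alpha=\tau/(C_1\ell)$, with $C_1=C_1(k,s)$ large.

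By (8) and (11), the functions $\pm\alpha b$ satisfy (1), so they belong to $F_r$. Their $L_2$ distance is at most $\varepsilon$. By (12), the minimax risk at $t$ is at least $\alpha/2$. The same two-point argument applies to the $L_\infty$ loss, since the two functions are at $L_\infty$ distance $2\alpha$. This proves the last assertion of Theorem 1.

**B) General loss.**

*Step 1: a bump that equals one on a fixed fraction of its support.* Put $q=\lceil\ell\rceil$, $\gamma=1/(8q)$ and
$$P_i=\{|u|>(3/4-i\gamma)H\},\qquad0\le i\le2q.$$
By (2), $P_0$ contains the cube of side $1/(16dm)$ centred at a maximum point of $|u|$. So $|P_0|\ge e^{-\ell}$. Since $|P_{2q}|\le1$, there is an even $i<2q$ with $|P_{i+2}|\le e|P_i|$.

Write $U=P_i$, $V=P_{i+1}$ and $V'=P_{i+2}$. The bump with parameters $(3/4-(i+1)\gamma,\gamma)$ satisfies $1_U\le b\le1_V$.

*Step 2: positions.* Let $N=\max\{1,\lfloor\mu/(4|V'|)\rfloor\}$, so that $N|V'|\ge\mu/8$. We claim that there are points $x_1,\dots,x_N$ with two properties.

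1. Every point belongs to at most $4\ell$ of the sets $x_l+V$.
2. The set $E=\bigcup_l\big[(x_l+U)\setminus\bigcup_{l'\ne l}(x_{l'}+V)\big]$ has measure at least $N|U|/2$, hence at least $\mu/(16e)$.

This is trivial if $N=1$. If $N\ge2$, then $N|V'|\le\mu/4$, and we draw the $x_l$ independently and uniformly.

We have $\mathbf E|E|\ge\frac34N|U|$ and $|E|\le N|U|$. So property 2 holds with probability at least $1/2$.

For property 1, use the grid of spacing $1/(32dmq)$, which has at most $e^{3\ell}$ points. Let $y$ be a grid point nearest to $x$. By (2), $x\in x_l+V$ implies $y\in x_l+V'$. For fixed $y$, the number $\nu$ of indices $l$ with $y\in x_l+V'$ is binomial with mean at most $1/4$, so $\mathbf Ee^\nu\le2$. Property 1 therefore fails with probability at most $2e^{3\ell-4\ell}\le1/8$. The claim follows.

*Step 3: the hypercube lies in the class.* For $\sigma\in\{-1,1\}^N$, put
$$g_\sigma=\alpha\sum_{l=1}^N\sigma_l\,b(\cdot-x_l),\qquad\alpha=\frac\tau{C_2\ell^{k+1}},$$
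with $C_2=C_2(k,s)$ large. If $N=1$, then (8) and (11) give (1) directly.

Suppose $N\ge2$ and $0\le j\le k$. At any point, at most $4(k+1)\ell$ terms contribute to $\Delta_h^jg_\sigma$. By (8) and (11),
$$\|\Delta_h^jg_\sigma\|_\infty\le\frac{C\alpha\ell^{k+1}}\tau\|\Delta_h^jf\|_{(\mu)}\le\frac1{k+1}\|\Delta_h^jf\|_{(\mu)}.$$
Moreover, $\Delta_h^jg_\sigma$ vanishes outside a set of measure at most $(k+1)N|V|\le(k+1)\mu$. Therefore
$$\|\Delta_h^jg_\sigma\|_1\le\mu\|\Delta_h^jf\|_{(\mu)}.$$

For any $w$, the quantity $\|w\|_{(\mu')}$ is nonincreasing in $\mu'$, and $\mu'\|w\|_{(\mu')}$ is nondecreasing. The sup-norm bound thus gives $\|\Delta_h^jg_\sigma\|_{(\mu')}\le\|\Delta_h^jf\|_{(\mu')}$ for $\mu'\le\mu$, and the $L_1$ bound gives it for $\mu'\ge\mu$. So (1) holds and $g_\sigma\in F_r$.

*Step 4: the risk.* Changing one sign changes $g_\sigma$ by $2\alpha\|b\|_2\le\varepsilon$ in $L_2$. At a point $x\in E$ we have $g_\sigma(x)=\alpha\sigma_l$, for an index $l$ depending only on $x$. By (12), for any estimator $\tilde f$,
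$$R(x):=2^{-N}\sum_\sigma\mathbf E_{g_\sigma}|\tilde f(x)-g_\sigma(x)|\ge\alpha/2\qquad(x\in E).$$
For any $v$ we have $\big(|E|^{-1}\int_E|v|\big)1_E\prec v$. Hence
$$2^{-N}\sum_\sigma\mathbf E_{g_\sigma}\|\tilde f-g_\sigma\|\ge\frac{\Phi(|E|)}{|E|}\int_ER\ge\frac\alpha2\,\Phi(|E|)\ge\frac{\alpha\,\Phi(\mu)}{32e}.$$
This proves (7), and with it Theorem 1. ∎

**Remark 7.** The proof shows what plays the role of effective smoothness for a general class. Take the bump with parameters $(1/2,1/2)$, and a point $x_0$ with $b(x_0)=1$. If $\|\Delta_h^kf\|_{(\mu)}\le\tau/C$ with $C$ large, then (8) and (11) give $|\Delta_h^kb(x_0)|<1$. So $b(x_0+ih)\ne0$ for some $1\le i\le k$. By (9),
$$\tau^2\,\big|\{h:\ \|\Delta_h^kf\|_{(\mu)}\le\tau/C\}\big|\le4k\lambda^2\varepsilon^2.$$
An amplitude $\tau$ therefore contributes to $\eta(f)$ only if the set of almost periods of $f$ has small volume.

For example, suppose $\|\Delta_hf\|_\infty\le\sum_i|h_i|^{\beta_i}$, and put $1/\bar\beta=\sum_i1/\beta_i$. For $\tau\le1$, the volume is at least of order $\tau^{1/\bar\beta}$. This recovers the exponent $2\bar\beta/(2\bar\beta+1)$ of [9].

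## A Proof of Lemma 1

All constants in this appendix are absolute. We combine Maurey's sampling method, used for Fourier systems in [15], with a chaining argument along tangent approximations of $K\mapsto K^3$.

The field $\xi$ is a linear function of a standard Gaussian vector in $\mathbb R^n$, and $\|K*\xi\|_\infty$ is a $|K|_2$-Lipschitz function of that vector. By Gaussian concentration, if $Z_1,\dots,Z_N$ are $\beta$-Lipschitz functions of it, then
$$\mathbf E\max_lZ_l\le\max_l\mathbf EZ_l+\beta\sqrt{2\ln N}.\tag{13}$$

Let $\Lambda$ be the grid of spacing $1/(16dm)$, which has $e^\ell$ points. By (2), $\|v\|_\infty\le2\max_\Lambda|v|$ for $v\in\mathcal T$. Hence
$$\mathbf E\|K*\xi\|_\infty\le C\sqrt\ell\,|K|_2.\tag{14}$$

**Step 1: nets.** Write $|K|_\infty=\max_\Gamma|\widehat K|$, and let $|K|_1\le1$. By the Hahn–Banach theorem, $K$ acts on $\mathcal T$ as some signed measure on $\Lambda$ of total variation at most $2$. That measure is the mean of a random element of $\{0\}\cup\{\pm2\delta_x:x\in\Lambda\}$.

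Let $K'$ be the average of $q$ independent copies of this element. Hoeffding's inequality, applied to real and imaginary parts, gives
$$\mathbf P\big(|K-K'|_\infty>\theta/2\big)\le4n\exp(-q\theta^2/64).$$
For $0<\theta\le1$, this is less than $1$ for some $q\le C\ell\theta^{-2}$. There are at most $(2e^\ell+1)^q$ possible averages. So every subset of $\{|K|_1\le1\}$ contains a $\theta$-net for $|\cdot|_\infty$ with at most $\exp(C\ell^2\theta^{-2})$ elements.

**Step 2: chaining.** Let $\mathcal K_\rho=\{|K|_1\le1,\ |K|_2\le\rho\}$. For $K\in\mathcal K_\rho$, put $K_0=0$. For $i\ge1$, let $K_i$ be a nearest point to $K$ in a $2^{-i}$-net of $\mathcal K_\rho$. Set
$$T_i=3K_i^2K-2K_i^3.$$
Then $T_0=0$ and $K^3-T_i=(K-K_i)^2(K+2K_i)$. Thus
$$|K^3-T_i|_2\le3\cdot4^{-i}\rho.\tag{15}$$

Fix a possible value $(a,b)$ of $(K_i,K_{i+1})$. Let $Z_{a,b}$ be the supremum of $\|(T_{i+1}-T_i)*\xi\|_\infty$ over the kernels $K$ giving this value. We have
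$$T_{i+1}-T_i=3(b^2-a^2)K-2(b^3-a^3).$$
Since $|K|_1\le1$, it follows that
$$Z_{a,b}\le3\|(b^2-a^2)*\xi\|_\infty+2\|(b^3-a^3)*\xi\|_\infty.$$

As $|b-a|_\infty\le2^{1-i}$, both $|b^2-a^2|_2$ and $|b^3-a^3|_2$ are at most $6\cdot2^{-i}\rho$. So (14) gives $\mathbf EZ_{a,b}\le C2^{-i}\rho\sqrt\ell$. By (15), $Z_{a,b}$ is $6\cdot4^{-i}\rho$-Lipschitz. There are at most $\exp(C4^i\ell^2)$ pairs $(a,b)$, so (13) yields
$$\mathbf E\max_{a,b}Z_{a,b}\le C2^{-i}\rho\,\ell.$$
Summing over $i$, we find that $Z(\rho)=\sup_{\mathcal K_\rho}\|K^3*\xi\|_\infty$ has mean at most $C\rho\ell$.

**Step 3: all variances.** Every kernel with $|K|_1\le1$ has $|K|_2\le\sqrt n$. If $|K|_2\le1$, then
$$\|K^3*\xi\|_\infty\le\sum_\Gamma|\widehat K|^3|\widehat\xi|\le|K|_2\max_\Gamma|\widehat\xi|.$$
Thus $Z$ is at most the maximum of $\max_\Gamma|\widehat\xi|$ and of $O(\ell)$ variables $2^{1-l}Z(2^l)$, $l\ge1$. Each of these is $2$-Lipschitz and has mean at most $C\ell$. By (13), $\mathbf EZ\le C\ell$.

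Finally, $Z$ itself is $1$-Lipschitz. Gaussian concentration gives both assertions of the lemma. ∎

## B Proof of Lemma 4

We may assume $S=1$. For $j=1$ the inequality holds pointwise, so let $j\ge2$. Constants here depend only on $j$.

Fix $x$. For $i\in\mathbb Z$, put $a_i=v(x+ih)$ and $w_i=|\Delta^ja_i|$, where $\Delta$ is the forward difference. Let $L_i$ be the least integer $L\ge1$ such that
$$L^{j-1}\sum_{|i'-i|\le L}w_{i'}>1,$$
with $L_i=\infty$ if there is none.

**Step 1: a pointwise bound.** We show that
$$|\Delta^j(\psi\circ a)_i|\le w_i+CL_i^{-j}.\tag{16}$$
Take $i=0$. The left side is at most $2^j$, so we may assume $L_0>2j$. Let $L$ be an integer with $2j\le L<L_0$.

Let $p$ be the polynomial of degree less than $j$ that agrees with $a$ at $0,\dots,j-1$. For integers $t\ge j$, Newton's formula reads
$$a_t-p(t)=\sum_{i=0}^{t-j}\binom{t-1-i}{j-1}\Delta^ja_i.$$
Since $L<L_0$, the right side has modulus at most $1$ for $t\le L$. So $|p|\le2$ at the integers of $[0,L]$.

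Put $q=\lfloor L/j\rfloor\ge L/(2j)$. Lagrange interpolation at $0,q,\dots,(j-1)q$ gives $|p^{(r)}|\le CL^{-r}$ on $[0,j]$ for all $r\le j$. By the chain rule, $|(\psi\circ p)^{(j)}|\le CL^{-j}$ on $[0,j]$. Hence $|\Delta^j(\psi\circ p)(0)|\le CL^{-j}$.

On $\{0,\dots,j\}$, the sequences $a$ and $p$ differ only at $j$, and there by $w_0$. Taking $L=L_0-1$, or letting $L\to\infty$ if $L_0=\infty$, proves (16).

**Step 2: a covering argument.** Fix $\tau>0$ and an integer $T\ge1$, and let
$$J=\{1\le i\le T:\ L_i^{-j}>6\tau\}.$$
Go through $J$ in increasing order of $L_i$. Keep $i$ if the interval $I_i=[i-L_i,i+L_i]$ is disjoint from those already kept.

Each $i\in J$ can be assigned to a kept index $i^*$ with $L_{i^*}\le L_i$ and $|i-i^*|\le2L_i$. Because $j\ge2$,
$$\sum_{i\text{ assigned to }i^*}L_i^{-j}\le\sum_{i\in\mathbb Z}\max\{L_{i^*},|i-i^*|/2\}^{-j}\le CL_{i^*}^{1-j}.$$
On the other hand, by the definitions of $L_{i^*}$ and $J$,
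$$\sum_{i\in I_{i^*}}(w_i-\tau)_+\ge L_{i^*}^{1-j}-3L_{i^*}\tau\ge\tfrac12L_{i^*}^{1-j}.$$
The kept intervals are disjoint and have radius at most $R=\lceil(6\tau)^{-1/j}\rceil$. Therefore
$$\sum_{i=1}^T(L_i^{-j}-6\tau)_+\le C\sum_{i=1-R}^{T+R}(w_i-\tau)_+.$$

**Step 3: integration.** As functions of $x$, we have $L_i(x)=L_0(x+ih)$ and $w_i(x)=|\Delta_h^jv(x+ih)|$. Integrate the last inequality over $x$, divide by $T$ and let $T\to\infty$. This gives
$$D_{6\tau}(L_0^{-j})\le C\,D_\tau(\Delta_h^jv)\qquad\text{for all }\tau>0.$$
We may assume $C\ge6$. Then $D_{C\tau}(L_0^{-j})\le D_{C\tau}(C\Delta_h^jv)$ for all $\tau>0$, that is, $L_0^{-j}\prec C\Delta_h^jv$.

The lemma now follows from (16) and the triangle inequality for the norms $\|\cdot\|_{(\mu)}$. ∎
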